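# A short proof of the asymptotic normality of Box–Cox conditional tail expectation estimators for heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, El Methni and Girard established six limit theorems for estimators of the conditional tail expectation of a Box–Cox transformed heavy-tailed variable. We give a short proof of all six, for independent and identically distributed data and under the original assumptions. Its core is an exact identity for the error of the empirical estimator, obtained by centering at the random level of the sample threshold. The ordinary central limit theorem, Chebyshev's inequality and dominated convergence then give the limit law, with no bias calculation. For a continuous distribution, this step needs only an extreme-value index $\gamma>0$, an intermediate level and a Box–Cox parameter $a<1/(2\gamma)$. On a logarithmic scale, extrapolation and bias correction are translations, so the other five theorems follow by addition from this step and one deterministic second-order expansion.

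**Keywords:** Conditional tail expectation, Box–Cox transform, Heavy tails, Asymptotic normality, Random centering.

**MSC classification codes:** 62G32, 62G30, 60F05.

## 1 Introduction

The upper $\alpha$-quantile $q(\alpha)$ of a loss $X$ does not tell how large the loss is once that quantile is exceeded. The conditional tail expectation $\mathbb E(X\mid X>q(\alpha))$ does, but it is infinite when the extreme-value index $\gamma$ exceeds $1$. Allouche, El Methni and Girard [1] therefore work with

$$\mathbb E\big(K_a(X)\mid X>q(\alpha)\big),\qquad K_a(x)=\int_1^x v^{a-1}\,dv, \tag{1}$$

which is finite when $a\gamma<1$. Their basic result, [1, Theorem 1], is the joint asymptotic normality of the empirical versions of (1) at an intermediate level, for $2a\gamma<1$ and under a second-order condition. Their Theorems 2–6 treat indirect, extrapolated and reduced-bias estimators. The proofs use seven lemmas and Drees' uniform inequality [5]. For the basic result, an empirical bias and a population bias are computed separately and are then found to cancel.

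Three other approaches to such statistics are available. The first uses Gaussian approximations of empirical or quantile processes, as in Csörgő and Mason [3] and El Methni and Stupfler [6]. In particular, it has been known since [3] that sums of top order statistics can be handled without a second-order condition.

The second approach replaces the random threshold by a deterministic one, controls the replacement error and applies a central limit theorem for triangular arrays. See Stupfler [11], and Daouia, Hachem and Stupfler [4], who allow heterogeneous data. Wei and Zitikis [12] give an elementary bound for the replacement error at a fixed level.

The third approach, which is the closest to ours, conditions on the threshold by means of Rényi's representation [9]. Segers [10] and Kevei, Oluoch and Viharos [8] use it for functions of ratios of order statistics. They obtain limit theorems with a random centering, which they replace by its limit under additional second-order type conditions.

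We borrow this conditioning and observe that, for the risk measure (1), the random centering costs nothing. The conditional mean of the estimator is *exactly* the risk measure at the random level. Being an average of quantiles, the risk measure is absolutely continuous in the level, and its logarithmic derivative converges; this smoothing effect goes back to Karamata, see [2]. A single function describes both the conditional fluctuation and this derivative, which leads to the exact identity (9) below. The basic result then needs no process approximation, no triangular-array theorem, no replacement of the threshold and no bias calculation.

Section 2 recalls the estimators and puts them on an additive scale. Section 3 states the results, which include Theorems 1–6 and Corollary 1 of [1]. Appendix A contains the proofs. No result of [1] is used.

## 2 Statistical framework

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $q(\alpha)=\inf\{x:F(x)\ge1-\alpha\}$ and $U(x)=q(1/x)$. Throughout, we assume the following.

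- The function $U$ is eventually positive and regularly varying with index $\gamma>0$: $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$.
- The sequence of integers $k=k_n$ is intermediate: $k\to\infty$ and $k/n\to0$.

For $a\gamma<1$ and small $\alpha$, the target is

$$\mathcal M_a(\alpha)=\frac1\alpha\int_0^\alpha K_a(q(v))\,dv. \tag{2}$$

It equals (1) when $F$ is continuous. For an arbitrary $F$, the remark closing Appendix A shows that (1) may replace (2) in every result, under the second-order assumption $(\mathbf C_1)$ made in [1].

**Estimators.** Write $m\oplus m'=m+m'+amm'$, and let $\hat\gamma$ be an estimator of $\gamma$. The direct and indirect estimators of $\mathcal M_a(k/n)$ in [1] are

$$\widetilde{\mathcal M}_a^{\rm (D)}=\frac1k\sum_{i=1}^kK_a(X_{n-i+1,n}),\qquad \widetilde{\mathcal M}_a^{\rm (I)}=K_a(X_{n-k,n})\oplus\frac{\hat\gamma}{1-a\hat\gamma}.$$

For a smaller level $p_n$, set $d_n=k/(np_n)$. Weissman's extrapolation [13] gives two estimators of $\mathcal M_a(p_n)$:

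$$\widehat{\mathcal M}_a^{(\bullet)}=\widetilde{\mathcal M}_a^{(\bullet)}\oplus K_a(d_n^{\hat\gamma}),\qquad \bullet\in\{\mathrm D,\mathrm I\}.$$

Given estimators $\hat\beta,\hat\rho$ of the second-order parameters of Paragraph 3.1, put $\hat A=\hat\beta\hat\gamma(n/k)^{\hat\rho}$. The reduced-bias estimators of [1] are

$$\widetilde{\mathcal M}_a^{\rm (I,RB)}=\widetilde{\mathcal M}_a^{\rm (I)}\oplus\frac{\hat A}{1-a\hat\gamma-\hat\rho},\qquad \widehat{\mathcal M}_a^{\rm (D,RB)}=\widehat{\mathcal M}_a^{\rm (D)}\oplus\frac{-(1-a\hat\gamma)\hat A}{\hat\rho\,(1-a\hat\gamma-\hat\rho)}.$$

**Logarithmic scale.** Let $\psi(x)=K_a(e^x)=(e^{ax}-1)/a$, and let $L(m)=a^{-1}\log(1+am)$ be its inverse. Both are the identity when $a=0$, and both are equivalent to the identity at the origin. The functional equation of $K_a$, also used in [1], takes the three forms

$$\psi(x+y)=\psi(x)+e^{ax}\psi(y),\quad L(m\oplus m')=L(m)+L(m'),\quad \frac{m'-m}{1+am}=\psi\big(L(m')-L(m)\big). \tag{3}$$

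For an estimator $\widehat M$ of $\mathcal M_a(\alpha)$, define the relative and logarithmic errors

$$R(\widehat M)=\frac{\widehat M-\mathcal M_a(\alpha)}{1+a\mathcal M_a(\alpha)},\qquad \Delta(\widehat M)=L(\widehat M)-L(\mathcal M_a(\alpha)).$$

The results of [1] concern $R$. By (3), $R=\psi(\Delta)$, so

$$R=\Delta\,(1+o_P(1))\quad\text{whenever }\Delta\xrightarrow{P}0. \tag{4}$$

**Exponential representation.** We may assume that $X_i=U(e^{E_i})$, with $E_1,\dots,E_n$ independent standard exponential variables. Let $T_n=E_{n-k,n}$ and $t_n=\log(n/k)$. Let $\eta_1,\dots,\eta_k$ be the excesses over $T_n$ of the $k$ largest $E_i$, listed in their order of appearance in the sample. Set

$$N_n=\sqrt k\,(T_n-t_n),\qquad Z_n(a)=\frac1{\sqrt k}\sum_{i=1}^kH(\eta_i),\qquad H(x)=(1-a\gamma)\psi(\gamma x)-\gamma.$$

Lemma 1 recalls that $N_n\xrightarrow{d}\mathcal N(0,1)$, independently of the $\eta_i$.

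## 3 Asymptotic results

### 3.1 Second-order condition

The following assumptions are those of [1]. Theorem 1 uses none of them.

$(\mathbf C_1)$ There are $\rho<0$ and a function $A$ of constant sign, tending to $0$, such that for all $x>0$,

$$\frac1{A(t)}\left(x^{-\gamma}\frac{U(tx)}{U(t)}-1\right)\to K_\rho(x)\quad\text{as }t\to\infty.$$

Moreover, $\sqrt k\,A(n/k)\to\lambda\in\mathbb R$.

$(\mathbf C_2)$ $G_n:=\sqrt k(\hat\gamma-\gamma)=\lambda\mu+\sigma\xi_n$, where $\mu\in\mathbb R$, $\sigma>0$ and $\xi_n\xrightarrow{d}\mathcal N(0,1)$.

$(\mathbf C_3)$ $A(t)\sim\beta\gamma t^\rho$ with $\beta\ne0$, $\hat\beta\xrightarrow{P}\beta$, and $(\hat\rho-\rho)\log(n/k)\xrightarrow{P}0$.

$(\mathbf C_4)$ $d_n\to\infty$ and $\log(d_n)/\sqrt k\to0$.

The reduced-bias assumption $(\mathbf C_2')$ of [1] is the case $\mu=0$ of $(\mathbf C_2)$. As in the proofs of [1], the Gaussian terms of an asymptotic representation are sequences converging in distribution. Since $N_n$ and $\xi_n$ do not depend on $a$, the representations below hold jointly for any finite set of admissible values of $a$.

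### 3.2 Estimators at an intermediate level

**Theorem 1 (Direct estimator).** *Let $U$ be regularly varying with index $\gamma>0$ and let $k$ be intermediate. If $2a\gamma<1$, then*

$$\sqrt k\,R\big(\widetilde{\mathcal M}_a^{\rm (D)}\big)=\gamma N_n+Z_n(a)+o_P(1).$$

*If $2a_j\gamma<1$ for $j=1,\dots,J$, the vector $\big(\sqrt k\,R(\widetilde{\mathcal M}_{a_j}^{\rm (D)})\big)_{j\le J}$ converges in distribution to a centered Gaussian vector with covariances*

$$\gamma^2\,\frac{2-(a_j+a_\ell)\gamma}{1-(a_j+a_\ell)\gamma},\qquad 1\le j,\ell\le J.$$

This gives [1, Theorem 1]. The indirect estimator has a bias, and this is where the second-order condition enters.

**Theorem 2 (Indirect estimator, with and without bias reduction).** *Assume $a\gamma<1$, $(\mathbf C_1)$ and $(\mathbf C_2)$. Then*

$$\sqrt k\,R\big(\widetilde{\mathcal M}_a^{\rm (I)}\big)=\gamma N_n+\frac{G_n}{1-a\gamma}-\frac{\lambda}{1-a\gamma-\rho}+o_P(1).$$

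*If $(\mathbf C_3)$ also holds, then*

$$\sqrt k\,R\big(\widetilde{\mathcal M}_a^{\rm (I,RB)}\big)=\gamma N_n+\frac{G_n}{1-a\gamma}+o_P(1).$$

Substituting $G_n=\lambda\mu+\sigma\xi_n$ gives [1, Theorem 2] and, for $\mu=0$, [1, Theorem 3].

### 3.3 Estimators at an extreme level

Put

$$b=\frac{1-a\gamma}{\rho(1-a\gamma-\rho)}=\frac1\rho+\frac1{1-a\gamma-\rho}. \tag{5}$$

**Theorem 3 (Extrapolated estimators).** *Assume $(\mathbf C_1)$, $(\mathbf C_2)$ and $d_n\to\infty$.*

*(i) If $2a\gamma<1$, then*

$$\sqrt k\,\Delta\big(\widehat{\mathcal M}_a^{\rm (D)}\big)=G_n\log d_n+\gamma N_n+Z_n(a)+\lambda b+o_P(1).$$

*(ii) If $2a\gamma<1$ and $(\mathbf C_3)$ holds, then*

$$\sqrt k\,\Delta\big(\widehat{\mathcal M}_a^{\rm (D,RB)}\big)=G_n\log d_n+\gamma N_n+Z_n(a)+o_P(1).$$

*(iii) If $a\gamma<1$, then*

$$\sqrt k\,\Delta\big(\widehat{\mathcal M}_a^{\rm (I)}\big)=G_n\log d_n+\gamma N_n+\frac{G_n}{1-a\gamma}+\frac\lambda\rho+o_P(1).$$

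**Corollary 1.** *In each case of Theorem 3, if $(\mathbf C_4)$ also holds, the estimator $\widehat M$ concerned satisfies*

$$\frac{\sqrt k}{\log d_n}\,R(\widehat M)=\lambda\mu+\sigma\xi_n+o_P(1).$$

This gives Theorems 4–6 and Corollary 1 of [1]. Theorems 4 and 6 there display additional deterministic terms of order $1/\log d_n$, which are absorbed by their $o_P(1)$ remainders. The finer scale of Theorem 3 shows what the correction in $\widehat{\mathcal M}_a^{\rm (D,RB)}$ achieves: it removes the term $\lambda b$. It also shows that the indirect estimator retains the term $\lambda/\rho$, even when $\mu=0$.

## 4 Conclusion

Centering the direct estimator at the random level makes it conditionally unbiased, and the logarithmic scale turns the remaining constructions of [1] into additions. The argument relies on independent and identically distributed observations, through Lemma 1. For heterogeneous or dependent data, methods such as those of [4] remain necessary.

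## A Appendix: Proofs

Theorem 1 uses only Lemmas 1 and 2. Lemma 3 supplies the bias terms of Theorems 2 and 3. Random expressions are considered on the events where they are defined, whose probabilities tend to one.

### A.1 Preliminary results

The first lemma is classical [9].

**Lemma 1.** *The variables $\eta_1,\dots,\eta_k$ are independent standard exponential variables, independent of $T_n$. Moreover, $N_n\xrightarrow{d}\mathcal N(0,1)$.*

**Proof.** Condition on the index set of the $k$ largest $E_i$ and on the values of the other $n-k$. The $k$ largest are then independent exponential variables conditioned to exceed $T_n$, so lack of memory gives the first claim.

Next, $e^{-T_n}$ is the $(k+1)$-th smallest of $n$ uniform variables. It has the law of $S_{k+1}/S_{n+1}$, where the $S_j$ are partial sums of independent standard exponential variables. Thus

$$N_n\overset d=\sqrt k\log(S_{n+1}/n)-\sqrt k\log(S_{k+1}/k).$$

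By the central limit theorem, the first term is $O_P(\sqrt{k/n})$ and the second converges to $\mathcal N(0,1)$. ∎

Let $\eta$ be a standard exponential variable and write $\|f\|^2=\mathbb Ef(\eta)^2$. For large $t$ and $x\ge0$, put

$$u(t)=\log U(e^t),\quad M(t)=\mathcal M_a(e^{-t}),\quad \Lambda(t)=L(M(t)),\quad H_t(x)=\frac{\psi(u(t+x))-M(t)}{1+aM(t)}.$$

A change of variable in (2) gives

$$M(t)=\mathbb E\,\psi(u(t+\eta))=e^t\int_t^\infty\psi(u(s))e^{-s}\,ds. \tag{6}$$

**Lemma 2.** *Let $a\gamma<1$. For large $t$, $M(t)$ is finite, $\Lambda$ is locally absolutely continuous, and*

$$\mathbb EH_t(\eta)=0,\qquad \Lambda'(t)=-H_t(0)\ \text{ almost everywhere}.$$

*As $t\to\infty$, $H_t\to H$ pointwise; in particular, $-H_t(0)\to\gamma$. If $2a\gamma<1$, then $\|H_t-H\|\to0$.*

**Proof.** Choose $\gamma'>\gamma$ with $a\gamma'<1$, and with $2a\gamma'<1$ if $2a\gamma<1$. Regular variation says that $u(t+x)-u(t)\to\gamma x$. Hence $u(t+1)-u(t)\le\gamma'$ for all large $t$. Since $u$ is nondecreasing, it follows that

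$$0\le h_t(x):=\psi\big(u(t+x)-u(t)\big)\le\psi\big(\gamma'(x+1)\big),\qquad x\ge0.$$

The bound is integrable against $e^{-x}dx$, and square integrable if $2a\gamma<1$. By dominated convergence,

$$m_t:=\mathbb Eh_t(\eta)\to\mathbb E\psi(\gamma\eta)=\frac{\gamma}{1-a\gamma},$$

and $\|h_t-\psi(\gamma\,\cdot)\|\to0$ if $2a\gamma<1$.

By (3) and (6), $M(t)=\psi(u(t))+e^{au(t)}m_t$ is finite and $1+aM(t)=e^{au(t)}(1+am_t)>0$. Therefore

$$H_t=\frac{h_t-m_t}{1+am_t}.$$

This gives the centering and both convergence statements. Finally, (6) shows that $M$ is locally absolutely continuous, with $M'=M-\psi(u)$ almost everywhere. Thus $\Lambda'(t)=M'(t)/(1+aM(t))=-H_t(0)$. ∎

For the bias terms we use two textbook facts.

- Let $f$ be measurable and $A$ of constant sign, with $(f(tx)-f(t))/A(t)\to K_\rho(x)$ for all $x>0$ and some $\rho<0$. Then $f$ has a finite limit $c$, $f(t)-c\sim A(t)/\rho$, and $|f-c|$ is regularly varying with index $\rho$ [7, Theorems B.2.1 and B.2.2].
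- If $g$ is regularly varying with index $\rho<0$, then $g(tx)/g(t)\to x^\rho$ uniformly on $[x_0,\infty)$, for every $x_0>0$ [2, Theorem 1.5.2].

Under $(\mathbf C_1)$, they apply to $f(t)=\log U(t)-\gamma\log t$ and $g=|f-c|$. They yield, as $t\to\infty$,

$$u(t)=c+\gamma t+r(t),\qquad \frac{r(t+x)}{A(e^t)}\to\frac{e^{\rho x}}\rho\quad\text{uniformly in }x\ge-1. \tag{7}$$

Let $\kappa(y)=L\big(y/(1-ay)\big)$, so that $\kappa'(y)=1/(1-ay)$.

**Lemma 3.** *Assume $a\gamma<1$ and $(\mathbf C_1)$. With $b$ as in (5), as $t\to\infty$,*

$$\Lambda(t)=c+\gamma t+\kappa(\gamma)+(b+o(1))A(e^t). \tag{8}$$

**Proof.** For fixed $z$, $\psi(y-z)$ is an affine function of $\psi(y)$. Hence (6), (3) and (7) give

$$\begin{aligned}\psi\big(\Lambda(t)-c-\gamma t\big)&=\mathbb E\,\psi\big(\gamma\eta+r(t+\eta)\big)\\&=\frac\gamma{1-a\gamma}+\mathbb E\big[e^{a\gamma\eta}\psi(r(t+\eta))\big]=\frac\gamma{1-a\gamma}+\frac{(1+o(1))A(e^t)}{\rho(1-a\gamma-\rho)}.\end{aligned}$$

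The last step uses the uniformity in (7) and $\mathbb Ee^{a\gamma\eta}<\infty$. Now apply $L$, whose derivative at $\gamma/(1-a\gamma)$ is $1-a\gamma$. ∎

### A.2 Proofs of main results

**Proof of Theorem 1.** Since $\widetilde{\mathcal M}_a^{\rm (D)}=k^{-1}\sum_{i}\psi(u(T_n+\eta_i))$, the last formula in (3) gives

$$\frac1k\sum_{i=1}^kH_{T_n}(\eta_i)=\psi\Big(L\big(\widetilde{\mathcal M}_a^{\rm (D)}\big)-\Lambda(T_n)\Big).$$

Apply $L$ and add $\Lambda(T_n)-\Lambda(t_n)$. By Lemma 2, we obtain the exact identity

$$\boxed{\ \Delta\big(\widetilde{\mathcal M}_a^{\rm (D)}\big)=L\Big(\frac1k\sum_{i=1}^kH_{T_n}(\eta_i)\Big)-\int_{t_n}^{T_n}H_t(0)\,dt.\ } \tag{9}$$

Both limits of integration tend to infinity in probability, and $-H_t(0)\to\gamma$. So the second term, with its sign, equals $k^{-1/2}(\gamma N_n+o_P(1))$.

For the first term, let $W_n=k^{-1/2}\sum_i(H_{T_n}-H)(\eta_i)$. Given $T_n$, its summands are independent and centered. Therefore

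$$\mathbb E(W_n^2\mid T_n)=\|H_{T_n}-H\|^2\xrightarrow{P}0.$$

By Chebyshev's inequality, $\mathbb P(|W_n|>\varepsilon\mid T_n)\xrightarrow{P}0$ for every $\varepsilon>0$, and bounded convergence gives $W_n\xrightarrow{P}0$. As $Z_n(a)=O_P(1)$ and $L(x)\sim x$ at $0$, the first term in (9) equals $k^{-1/2}(Z_n(a)+o_P(1))$. This proves the representation for $\Delta$, and (4) gives it for $R$.

The vector $(Z_n(a_j))_{j\le J}$ is a normalized sum of $k$ independent copies of one centered, square integrable vector. It is independent of $N_n$, so the ordinary central limit theorem and Lemma 1 give joint normality. For $a\ne0$ we have $H(x)=((1-a\gamma)e^{a\gamma x}-1)/a$. Since $\mathbb Ee^{v\eta}=1/(1-v)$ for $v<1$,

$$\operatorname{cov}\big(Z_n(a),Z_n(a')\big)=\frac1{aa'}\left(\frac{(1-a\gamma)(1-a'\gamma)}{1-(a+a')\gamma}-1\right)=\frac{\gamma^2}{1-(a+a')\gamma}.$$

The formula extends to $aa'=0$ by dominated convergence. Adding the limiting variance $\gamma^2$ of $\gamma N_n$ gives the stated covariances. ∎

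**Proof of Theorem 2.** By (3) and (7),

$$L\big(\widetilde{\mathcal M}_a^{\rm (I)}\big)=u(T_n)+\kappa(\hat\gamma)=c+\gamma T_n+r(T_n)+\kappa(\hat\gamma).$$

Since $T_n-t_n\xrightarrow{P}0$, (7) and $(\mathbf C_1)$ give $\sqrt k\,r(T_n)\xrightarrow{P}\lambda/\rho$. Subtract (8) at $t=t_n$ and apply the delta method to $\kappa$:

$$\sqrt k\,\Delta\big(\widetilde{\mathcal M}_a^{\rm (I)}\big)=\gamma N_n+\frac{G_n}{1-a\gamma}+\lambda\Big(\frac1\rho-b\Big)+o_P(1).$$

The first claim follows from (5) and (4). Under $(\mathbf C_3)$, we have $\hat\rho\xrightarrow{P}\rho$ and

$$\sqrt k\,\hat A=\sqrt k\,A(n/k)\,\frac{\hat\beta\hat\gamma}{\beta\gamma}\,e^{(\hat\rho-\rho)\log(n/k)}(1+o(1))\xrightarrow{P}\lambda. \tag{10}$$

By (3), the bias correction adds $\sqrt k\,L\big(\hat A/(1-a\hat\gamma-\hat\rho)\big)$ to $\sqrt k\,\Delta$. This term tends in probability to $\lambda/(1-a\gamma-\rho)$, which gives the second claim. ∎

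**Proof of Theorem 3 and Corollary 1.** Let $s_n=\log(1/p_n)=t_n+\log d_n$. Since $d_n\to\infty$, (7) gives $A(e^{s_n})=o(A(e^{t_n}))$. By (3) and (8), for $\bullet\in\{\mathrm D,\mathrm I\}$,

$$\sqrt k\Big(\Delta\big(\widehat{\mathcal M}_a^{(\bullet)}\big)-\Delta\big(\widetilde{\mathcal M}_a^{(\bullet)}\big)\Big)=\sqrt k\big(\hat\gamma\log d_n-\Lambda(s_n)+\Lambda(t_n)\big)=G_n\log d_n+\lambda b+o(1).$$

Adding the expansions of $\sqrt k\,\Delta(\widetilde{\mathcal M}_a^{(\bullet)})$ obtained above proves (i) and (iii). By (3) and (10), the correction in $\widehat{\mathcal M}_a^{\rm (D,RB)}$ adds $-\lambda b+o_P(1)$ to (i), which proves (ii).

In all three cases, $\sqrt k\,\Delta/\log d_n=G_n+o_P(1)$. Under $(\mathbf C_4)$, this implies $\Delta\xrightarrow{P}0$, and (4) yields Corollary 1. ∎

**Remark (Distributions with atoms).** Assume $(\mathbf C_1)$, and define $t'\ge t$ by $e^{-t'}=\mathbb P(X>U(e^t))$. By the definition of $q$, we have $u(t')=u(t)$, and the conditional expectation (1) at level $e^{-t}$ equals $M(t')$.

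By (7), $\gamma(t'-t)=r(t)-r(t')$. The right-hand side tends to $0$, so $t'-t\to0$, and a second use of (7) gives $t'-t=o(A(e^t))$. Lemma 2 then yields $\Lambda(t')-\Lambda(t)=o(A(e^t))$.

At $t=t_n$ and at $t=s_n$, this difference is $o(k^{-1/2})$. All the expansions of $\Delta$, and hence those of $R$, therefore remain valid with (1) in place of (2).
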